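\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title{Optimal regularity and number of squares\\
for decompositions under second order conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
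We study non-negative $C^p$ functions on a connected $d$-dimensional manifold whose Hessian is positive definite normally to their set of zeros. Marteau-Ferey, Bach and Rudi proved that such a function is a locally finite sum of countably many squares of $C^{p-2}$ functions. We show that it is a sum of at most $d+1$ squares of $C^{p-1}$ functions, and of at most $d$ on a non-compact manifold such as $\R^d$. The regularity and both bounds are optimal. The least number of squares depends only on the set of zeros, and a single characteristic number modulo $2$ decides whether $d+1$ are needed. The result includes the smooth and real analytic cases. For finite $p\geq3$, we also prove a converse: no weaker condition on the derivatives at the zeros guarantees a decomposition of class $C^{p-1}$. Finally, we extend the decomposition to functions which are non-negative on a set defined by inequalities.
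\end{abstract}

\section{Introduction}

An identity $f=\sum_i f_i^2$ certifies that $f$ is non-negative. Searching for such identities is the principle of polynomial optimization hierarchies \cite{lasserre}, and of kernel methods for global optimization \cite{rudi} and optimal transport \cite{vacher}. The analysis of the latter starts from a theorem asserting that a decomposition with regular $f_i$ exists.

\subsection*{The role of regularity and of the number of squares}

The regularity of the $f_i$ governs how fast they can be approximated, and hence the rates in \cite{rudi}. Their number bounds the rank of the positive operator which represents $f$. We determine the best possible value of both quantities under second order conditions.

\subsection*{Problem setting}

Let $p\in\{2,3,\dots\}\cup\{\infty,\omega\}$, where $C^\omega$ means real analytic, and where $\infty-1=\infty$ and $\omega-1=\omega$. Let $M$ be a connected $C^p$ manifold of dimension $d\geq1$ (Hausdorff, second countable, without boundary). Let $f\in C^p(M)$ be non-negative and not identically zero, and put $\Z=f^{-1}(0)$. We look for decompositions
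\begin{equation}\label{eq:sos}
f=f_1^2+\dots+f_n^2,\qquad f_i\in C^{p-1}(M),
\end{equation}
with $n$ as small as possible. The hypothesis is the global \emph{normal Hessian condition} (NHC) of \cite{MBR}: the set $\Z$ is a $C^1$ sub-manifold, and at each $z\in\Z$ the kernel of the Hessian $H_f(z)$ is $T_z\Z$. The components of $\Z$ may be non-compact, infinite in number, and of different dimensions.

\subsection{Intuition and previous results}

Our starting point is the main theorem of Marteau-Ferey, Bach and Rudi, which extends a result of \cite{rudi} for finite $\Z$.

\begin{theorem}[Theorem 3.9 of \cite{MBR}]\label{thm:old}
Let $2\leq p<\infty$. Under the global NHC, $f$ is the sum of the squares of an at most countable, locally finite family of $C^{p-2}$ functions. The family can be chosen finite if $\Z$ is compact, and with $d+1$ members if $\Z$ is discrete.
\end{theorem}

The proof writes $f=x^\top Qx$ locally, where $x$ is a coordinate normal to $\Z$ and $Q$ is a positive definite matrix of class $C^{p-2}$. It then multiplies the entries of $Q^{1/2}x$ by cut-off functions, so that each chart brings new squares.

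Both steps can be improved. First, $x$ vanishes on $\Z$. If $Q$ is chosen to have one more derivative away from $\Z$, with controlled growth, then $Q^{1/2}x$ is more regular than $Q$. Second, fix global equations $u=(u_1,\dots,u_n)$ for $\Z$, and look for a positive definite matrix function $B$ with $f=u^\top Bu$. This condition is convex in $B$, so local solutions can be glued without increasing $n$. What remains is to count the equations needed to define $\Z$, which is a problem of topology.

\subsection*{Contribution}

For compact $M$, define
\begin{equation}\label{eq:sigma}
\sigma(M,\Z)=\sum_{N}\bar w_{\dim N}(\nu_N)[N]\ \in\ \ZZ/2 .
\end{equation}
Here $N$ runs over the components of $\Z$, $\nu_N$ is the normal bundle of $N$, and $\bar w=w^{-1}$ is the inverse of the total Stiefel--Whitney class. On a sphere or a torus, $\sigma$ is just the parity of the Euler characteristic of $\Z$.

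\begin{theorem}\label{thm:intro}
Under the global NHC, $f$ has a decomposition \eqref{eq:sos}. The least possible $n$ depends only on the pair $(M,\Z)$. It equals $d+1$ if $M$ is compact and $\sigma(M,\Z)=1$, and it is at most $d$ in all other cases.
\end{theorem}

This is proved as Theorem~\ref{thm:main}. The bound $d$ is attained on $\R^d$ by $f(x)=|x|^2$. Two further results complete the picture.
\begin{itemize}
\item For finite $p$, the class $C^{p-1}$ cannot be improved, even by a modulus of continuity. If moreover $p\geq3$, the NHC is the weakest condition on $\Z$ and on the derivatives of $f$ along $\Z$ which implies \eqref{eq:sos} (Theorem~\ref{thm:sharp}).
\item If $f$ is only non-negative on $\{g_1\geq0,\dots,g_m\geq0\}$, second order conditions give $f=\sum_{j=1}^nf_j^2+\sum_ih_i^2g_i$, with $f_j,h_i\in C^{p-1}$ and the same bounds on $n$, for $2\leq p\leq\infty$ (Theorem~\ref{thm:constraints}).
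\end{itemize}
The discussion in the arXiv version of \cite{MBR} asks for a bound on the number of squares depending only on $d$ in the compact case, and for a constrained version. The results above answer both questions.

\subsection*{Background}

\paragraph{$p$-times differentiable functions.}
Without assumptions on the zeros, a non-negative $C^{3,1}$ function is a sum of squares of $C^{1,1}$ functions \cite{FP}, but for $d\geq4$ a smooth one need not be a sum of squares of $C^2$ functions \cite{BBCP}. See \cite{bony} for $d=1$ and \cite{KS,macdonald} for H\"older classes.

Closer to this work, Boumal, Criscitiello and Rebjock \cite{BCR} consider $C^\infty$ functions satisfying a global Polyak--\L ojasiewicz inequality on a complete contractible manifold. They show that such a function is a constant plus the squared norm of a submersion; see also \cite{sontag}. This gives at most $d$ squares and much additional structure, under a hypothesis which forces $\Z$ to be contractible and excludes all other critical points. Dinh and Pham \cite{DP} obtain constrained decompositions of class $C^{p-2}$ when the zeros are isolated. Their method also preserves definability, which we do not consider.

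\paragraph{Morse lemmas.}
At an isolated non-degenerate critical point, the Morse lemma with the loss of only one derivative is due to Kuiper \cite{kuiper}. The version with parameters used in \cite{MBR} loses two. Our local result is the analogue of Kuiper's theorem along a manifold of minima. It uses smoothing at the scale of the distance to $\Z$, a classical device in Whitney's extension theory \cite{whitney}.

\paragraph{Polynomials.}
Second order conditions for polynomial sums of squares appear in the work of Marshall \cite{marshall}. Our count of equations has well-known algebraic models: the bounds of Forster and Mohan Kumar on the number of generators of the ideal of a smooth affine variety (see \cite{forster}), and Murthy's use of Segre classes as obstructions \cite{murthy}. The number $\sigma$ is a real analogue of a Segre class. Its role is established here by classical obstruction theory.

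\subsection*{Organisation of the work}

Section~\ref{sec:euclid} states the results on $\R^d$. Section~\ref{sec:manifolds} deduces the global theorems from the local decomposition. Section~\ref{sec:proofs} proves the local decomposition and its sharpness, and Section~\ref{sec:discussion} lists some open problems. The appendices contain a technical lemma and the real analytic case.

\section{Decomposition with the loss of one derivative (Euclidean case)}\label{sec:euclid}

In this section $M$ is an open subset of $\R^d$. The local statements carry over to manifolds through charts.

\subsection*{Definitions and notations}

Throughout the paper, $r=p-1$. We write $|\cdot|$ for the Euclidean norm and $B\succ0$ when $B$ is symmetric positive definite. For an injective matrix $A$, we put $A^+=(A^\top A)^{-1}A^\top$. Then $A^+A=I$, and $I-AA^+$ is the orthogonal projection onto $(\im A)^\perp$. The maps $A\mapsto A^+$ and $B\mapsto B^{1/2}$ are real analytic on injective and on positive definite matrices respectively. A chart $(x,y)\in\R^k\times\R^{d-k}$ is \emph{adapted} if $\Z=\{x=0\}$ on its domain.

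\subsection{The set of zeros and a class of multipliers}

\begin{definition}[normal Hessian condition \cite{MBR}]
The NHC holds at $z\in\Z$ if there is a $C^1$ sub-manifold $N$ with $z\in N\subset\Z$ and $T_zN=\ker H_f(z)$.
\end{definition}

The following description is essentially contained in \cite{MBR}.

\begin{lemma}\label{lem:graph}
Let $z\in\Z$. Take orthonormal coordinates $(x,y)\in\R^k\times\R^{d-k}$ centered at $z$ with $\ker H_f(z)=\{x=0\}$. Near $z$, the set $\Z$ lies in a graph $\Gamma=\{x=\varphi(y)\}$, where $\varphi\in C^r$, $\varphi(0)=0$ and $d\varphi(0)=0$. The NHC holds at $z$ if and only if $\Z=\Gamma$ near $z$.
\end{lemma}

\begin{proof}
We have $\nabla^2_{xx}f(0)\succ0$ and $\nabla^2_{xy}f(0)=0$. By the implicit function theorem, $\{\nabla_xf=0\}$ is locally such a graph. It contains $\Z$, since zeros are minimizers. A sub-manifold $N$ as in the definition has the dimension of $\Gamma$, so it contains a neighborhood of $z$ in $\Gamma$. For the converse, take $N=\Gamma$.
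\end{proof}

Thus the global NHC amounts to the NHC at every zero, and it makes $\Z$ a closed $C^r$ sub-manifold. All its components have positive codimension, because $M$ is connected and $f\not\equiv0$. Our matrices will have entries in the following class.

\begin{definition}[multipliers]
Let $\Z$ be a closed $C^r$ sub-manifold of positive codimension, and let $U$ be open. For finite $r$, a function $a$ belongs to $\cR(U)$ if it is $C^{r-1}$ on $U$, is $C^r$ on $U\setminus\Z$, and satisfies
\[
\dist(\xi,\Z)\,\partial^\alpha a(\xi)\longrightarrow0\quad\text{as }\xi\to z,\ \xi\notin\Z,
\qquad\text{for all }z\in\Z\cap U,\ |\alpha|=r .
\]
For $r\in\{\infty,\omega\}$, we put $\cR(U)=C^r(U)$.
\end{definition}

\begin{lemma}\label{lem:R}
\begin{itemize}
\item[(i)] The class $\cR$ contains $C^r$ and is invariant under $C^r$ changes of coordinates. If $a_1,\dots,a_m\in\cR$ and $\Psi$ is real analytic near the range of $(a_1,\dots,a_m)$, then $\Psi(a_1,\dots,a_m)\in\cR$.
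\item[(ii)] If $a\in\cR$, and if $u\in C^r$ vanishes on $\Z$, then $au\in C^r$.
\item[(iii)] In an adapted $C^r$ chart, a $C^r$ function $u$ vanishing on $\Z$ can be written near each point of $\Z$ as $u=\sum_ix_ia_i$ with $a_i\in\cR$. Necessarily $a_i=\partial_{x_i}u$ on $\Z$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:R}. By (i), $\cR$ is an algebra and is well defined on manifolds.

\subsection{Local decomposition}

\begin{theorem}\label{thm:local}
Assume that the NHC holds at $z$, and that $H_f(z)$ has rank $k\geq1$. There is an adapted chart $(x,y)\in\R^k\times\R^{d-k}$ of class $C^{p-1}$ around $z$ in which $f=|x|^2$.
\end{theorem}

\begin{proof}[Main steps of the proof]
Straightening $\Z$ costs $f$ one derivative, but its normal derivatives remain $C^r$. We divide them by $x$ using Lemma~\ref{lem:R}(iii), and integrate to get $f=x^\top Qx$ with $Q\succ0$ in $\cR$. By Lemma~\ref{lem:R}(ii), $Q^{1/2}x$ is $C^r$, and it is the new normal coordinate. The full proof is in Section~\ref{sec:prooflocal}.
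\end{proof}

\subsection{Global decomposition on $\R^d$ and its sharpness}

The next statement is a special case of Theorem~\ref{thm:main}, applied on each connected component.

\begin{theorem}\label{thm:Rd}
A non-negative $C^p$ function on an open subset of $\R^d$ which satisfies the global NHC is a sum of $d$ squares of $C^{p-1}$ functions.
\end{theorem}

To state the converse, call $g$ a \emph{companion} of $f$ if it is a non-negative $C^p$ function with the same zeros as $f$, and with the same derivatives up to order $p$ at each zero. A condition on these data, such as the NHC, cannot distinguish $f$ from its companions.

\begin{theorem}\label{thm:sharp}
Let $2\leq p<\infty$, let $f\in C^p$ be non-negative, and let $z\in\Z$.
\begin{itemize}
\item[(a)] Assume that $z$ is not interior to $\Z$. Let $\mu:(0,\infty)\to(0,\infty)$ be non-decreasing with $\mu(0^+)=0$. Then $f$ has a companion which is not, on any neighborhood of $z$, a finite sum of squares of $C^{p-1}$ functions whose derivatives of order $p-1$ have modulus of continuity $O(\mu)$.
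\item[(b)] Assume that $p\geq3$. The NHC holds at $z$ if and only if every companion of $f$ is a finite sum of squares of $C^{p-1}$ functions on some neighborhood of $z$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:proofsharp}. Part (b) fails for $p=2$, since every non-negative $C^2$ function of one variable is a sum of two squares of $C^1$ functions \cite{bony}.

\section{Global decomposition for functions on manifolds}\label{sec:manifolds}

We first show that counting squares is the same as counting equations for $\Z$. We then count the equations, and combine the two results.

\subsection*{Additional definitions and notations}

\begin{definition}[defining maps]
Let $\Z\neq M$ be a closed $C^1$ sub-manifold. A $C^1$ map $u:M\to\R^n$ is \emph{defining} if $u^{-1}(0)=\Z$ and $\ker du(z)=T_z\Z$ for all $z\in\Z$. We denote by $n(M,\Z)$ the least $n$ for which a defining map exists.
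\end{definition}

If $u$ is defining and $\tilde u$ is $C^1$, then
\begin{equation}\label{eq:stable}
|\tilde u-u|\leq\tfrac12|u|\ \text{ on }M\quad\Longrightarrow\quad\tilde u\text{ is defining}.
\end{equation}
Indeed $\frac12|u|\leq|\tilde u|\leq\frac32|u|$, and these inequalities pass to directional derivatives at points of $\Z$.

\subsection{Gluing without adding squares}

\begin{lemma}\label{lem:smooth}
Let $M$ and $\Z$ be of class $C^q$, with $1\leq q\leq\infty$. If there is a defining map $u:M\to\R^n$, then there is one of class $C^q$.
\end{lemma}

\begin{proof}
In an adapted $C^q$ chart around $z\in\Z$, write $u=Ax$ with $A$ continuous and $A(z)$ injective, and put $u_z=A(z)x$. For $z\notin\Z$, let $u_z$ be the constant $u(z)$. In both cases $u_z$ is $C^q$, and $|u_z-u|\leq|u|/2$ near $z$. This inequality is preserved when the $u_z$ are combined by a $C^q$ partition of unity, so \eqref{eq:stable} applies.
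\end{proof}

\begin{proposition}\label{prop:glue}
Let $2\leq p\leq\infty$. Let $f\in C^r(M)$ be non-negative and of class $C^p$ near $\Z$, and assume the global NHC. If $u:M\to\R^n$ is a defining map of class $C^r$, there is $F\in C^r(M,\R^n)$ with $f=|F|^2$.
\end{proposition}

\begin{proof}
We construct an $n\times n$ matrix $B$ with entries in $\cR(M)$ such that
\begin{equation}\label{eq:B}
B\succ0,\qquad u^\top Bu=f .
\end{equation}
On $M\setminus\Z$, the matrix $f|u|^{-2}I$ is a solution. Near $z\in\Z$, use the chart of Theorem~\ref{thm:local}. By Lemma~\ref{lem:R}(iii), $u=Ax$ for an $n\times k$ matrix $A$ with entries in $\cR$. This matrix is injective at $z$, hence near $z$. Put
\[
B_z=(A^+)^\top A^++(I-AA^+).
\]
Its entries are in $\cR$ by Lemma~\ref{lem:R}(i). The two terms are positive semi-definite, with kernels $(\im A)^\perp$ and $\im A$, so $B_z\succ0$. Since $A^+u=x$ and $u\in\im A$, we have $u^\top B_zu=|x|^2=f$.

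The conditions \eqref{eq:B} are convex in $B$, so a partition of unity turns these local solutions into a global one. Set $F=B^{1/2}u$. Then $|F|^2=f$, and $F$ is $C^r$ by Lemma~\ref{lem:R}(i) and (ii).
\end{proof}

\subsection{The number of equations of a sub-manifold}

\begin{proposition}\label{prop:top}
Let $\Z\neq M$ be a closed $C^1$ sub-manifold of the connected manifold $M$. Then $n(M,\Z)\leq d+1$. Equality holds if and only if $M$ is compact and $\sigma(M,\Z)=1$.
\end{proposition}

We use three standard facts; see \cite[Part III]{steenrod} and \cite[\S12]{MS}. For a vector bundle $E$ over a manifold $W$, of rank $\dim W$, put $\Lambda_E=\Hom(\det TW,\det E)$. An orientation of this line bundle gives a sign to each transverse zero of a section of $E$, namely the sign of the determinant of its derivative.

\begin{itemize}
\item[(T1)] Over a manifold of dimension $d-k$, any bundle of rank $k$ admits an injective bundle map into any bundle of rank $d$. This holds because the space of $k$-frames in $\R^d$ is $(d-k-1)$-connected.
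\item[(T2)] Let $W$ be compact without boundary, and $E$ of rank $j=\dim W$. The number $e(E)$ of zeros of a transverse section equals $w_j(E)[W]$ modulo $2$. If $\Lambda_E$ is oriented and zeros are counted with signs, $e(E)$ is an integer independent of the section. In particular, it is $0$ if $E$ has an automorphism with negative determinant.
\item[(T3)] Let $W$ be connected of dimension $d\geq2$, possibly with boundary, and let $E$ have rank $d$. Let $v$ be a nowhere zero section over $\partial W$. If $W$ is not compact, $v$ has a nowhere zero extension to $W$. If $W$ is compact, it has one if and only if the zeros of a transverse extension add up to $0$. They are counted with signs if $\Lambda_E$ is orientable, and modulo $2$ otherwise.
\end{itemize}
In (T3), the only obstruction lies in $H^d(W,\partial W)$, with integer coefficients twisted by $\det E$. By duality, this is the locally finite homology of $W$ in degree $0$, twisted by $\Lambda_E$. That group is $0$, $\ZZ$ or $\ZZ/2$ in the three cases.

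\begin{proof}[Proof of Proposition~\ref{prop:top}]
The pair $(M,\Z)$ is $C^1$-diffeomorphic to a $C^\infty$ pair \cite[Chapter 2, \S3]{hirsch}, and both $n$ and $\sigma$ are invariant under $C^1$ diffeomorphisms. We may therefore assume that the pair is smooth. By Lemma~\ref{lem:smooth}, we need only consider smooth defining maps.

\step{Step 1: $d+1$ equations.}
By (T1), the normal bundle of each component of $\Z$ injects into the trivial bundle $\R^d$. With a tubular neighborhood and a cut-off function, this gives a smooth map $M\to\R^d$ which is defining on an open neighborhood $U$ of $\Z$. Append a function equal to $0$ near $\Z$ and to $1$ outside $U$. The result is a defining map into $\R^{d+1}$.

\step{Step 2: dividing out the hypersurfaces.}
Write $\Z=Y\sqcup X$, where $Y$ is the union of the components of codimension $1$. Let $L$ be the line bundle whose transition functions are the ratios of local equations of $Y$. These equations form a transverse section $s$ of $L$ with zero set $Y$. Thus $L|_Y\simeq\nu_Y$, and $L$ is trivial over $X$. Fix a metric on $L$ and put $E=L^{\oplus d}$.

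A smooth map $u:M\to\R^d$ which vanishes on $Y$ has the form $u_i=\langle s,v_i\rangle$ for a unique smooth section $v=(v_1,\dots,v_d)$ of $E$. The map $u$ is defining if and only if
\begin{equation}\label{eq:v}
v^{-1}(0)=X\quad\text{and}\quad dv:\nu_X\to E|_X\text{ is injective}.
\end{equation}
If $d=1$, then $X$ is empty, and such a $v$ exists exactly when $L$ is trivial. This happens when $M$ is a line, or when $M$ is a circle and $\Z$ has an even number of points, as claimed. From now on, $d\geq2$.

\step{Step 3: the non-compact case.}
Let $T$ be a tubular neighborhood of $X$ which is a disc bundle and is closed in $M$, and let $W=M\setminus\operatorname{int}T$. Then $W$ is a deformation retract of $M\setminus X$. Since $X$ has codimension at least $2$, $W$ is connected and $\pi_1(W)\to\pi_1(M)$ is onto. In particular, $\Lambda_E$ is orientable over $W$ if and only if it is orientable over $M$. If $W$ is compact, then so are $\partial T$, $X$, $T$ and $M$.

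Identify $E|_T$ with the pull-back of $E|_X$. By (T1), there is an injective bundle map $A:\nu_X\to E|_X$. It defines a section $v_A(\xi)=A\xi$ over $T$. If $v_A|_{\partial W}$ has a nowhere zero extension to $W$, then smoothing away from $X$ gives a section satisfying \eqref{eq:v}. By (T3), this settles the case where $M$ is not compact.

\step{Step 4: the obstruction modulo $2$.}
Let $M$ be compact, and let $\kappa(A)$ be the count of zeros in (T3) for $v_A|_{\partial W}$. Over each component $N$ of $X$, write $E|_N=A(\nu_N)\oplus C_N$, so that $C_N$ has rank $\dim N$. Take a transverse section $c_N$ of $C_N$, and a cut-off function $\beta$ equal to $1$ near $N$ and to $0$ near $\partial T$. On the tube around $N$, the section $v_A+\beta c_N$ vanishes exactly at the zeros of $c_N$ in $N$, with derivative $A\oplus dc_N$. Hence
\begin{equation}\label{eq:count}
\kappa(A)=e(E)-\sum_{N\subset X}e(C_N).
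\end{equation}
This always holds modulo $2$. If $\Lambda_E$ is oriented, it holds in $\ZZ$, where $\Lambda_{C_N}$ has the orientation induced by that of $\Lambda_E$ and by $A$.

Since $E|_N$ is trivial, $w(C_N)=\bar w(\nu_N)$. Since $Y$ is dual to $w_1(L)$,
\[
w_d(E)[M]=w_1(L)^d[M]=w_1(\nu_Y)^{d-1}[Y]=\bar w_{d-1}(\nu_Y)[Y].
\]
By (T2), $\kappa(A)\equiv\sigma(M,\Z)$ modulo $2$, for all $A$ and $T$.

Suppose that $v$ satisfies \eqref{eq:v}, and take $A=dv$. For $T$ thin enough, $|v-v_A|<|v_A|$ on $\partial T$. The two sections are then homotopic on $\partial W$ through nowhere zero sections, so $\kappa(A)=0$ and $\sigma=0$. Conversely, suppose that $\sigma=0$. If $\Lambda_E$ is not orientable, then $\kappa(A)=0$ in $\ZZ/2$, and (T3) provides $v$.

\step{Step 5: the integer obstruction.}
It remains to treat the case where $\sigma=0$ and $\Lambda_E$ is oriented. We choose $A$ so that $\kappa(A)=0$. The automorphism $J=\diag(-1,1,\dots,1)$ of $E$ shows that $e(E)=0$. Replacing $A$ by $JA$ over one component $N$ changes the sign of $e(C_N)$ and leaves the other terms of \eqref{eq:count} unchanged.

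We claim that $A$ can be chosen with $e(C_N)\in\{0,1,-1\}$ for every $N$. Let $j=\dim N$ and $k=d-j$. If $j=0$, then $e(C_N)=\pm1$. If $j$ is odd, the automorphism $-I$ gives $e(C_N)=0$. Let $j\geq2$ be even, and take a closed disc $D\subset N$ on which $c_N$ does not vanish. Choose trivializations $\nu_N|_D\simeq\R^k$ and $E|_D\simeq\R^{j+1}\times\R^{k-1}$ in which
\[
Ax=(x_1\mathbf e_0,x_2,\dots,x_k),\qquad C_N=\mathbf e_0^\perp\times\{0\},\qquad c_N=(\mathbf e_1,0),
\]
where $\mathbf e_0,\dots,\mathbf e_j$ is the standard basis of $\R^{j+1}$. Let $a:D\to S^j$ be smooth, equal to $\mathbf e_0$ near $\partial D$, and of degree $m$. Over $y\in D$, replace $\mathbf e_0$ by $a(y)$ in the formula for $A$. The new map is injective, and its complement over $D$ is $a^*TS^j$.

Choose a vector field on $S^j$ which equals $\mathbf e_1$ at $\mathbf e_0$, and whose zeros are transverse and are regular values of $a$. Its pull-back agrees with $c_N$ near $\partial D$. Its zeros add up to $\pm m\chi(S^j)=\pm2m$, where the sign is determined near $\partial D$ and does not depend on $m$. So $e(C_N)$ can be changed by any even integer, which proves the claim.

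Since $\kappa(A)$ is even, the number of components with $e(C_N)=\pm1$ is even. Using $J$, give half of them each sign. Then $\kappa(A)=0$, and (T3) provides $v$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $p\in\{2,3,\dots\}\cup\{\infty,\omega\}$, and let $M$ be a connected $C^p$ manifold of dimension $d\geq1$. Let $f\in C^p(M)$ be non-negative and not identically zero, and assume the global NHC. Then $f$ is a sum of $n(M,\Z)$ squares of $C^{p-1}$ functions, and it is not a sum of fewer squares of $C^1$ functions. Moreover:
\begin{itemize}
\item if $M$ is not compact, or if $M$ is compact and $\sigma(M,\Z)=0$, then $n(M,\Z)\leq d$;
\item if $M$ is compact and $\sigma(M,\Z)=1$, then $n(M,\Z)=d+1$.
\end{itemize}
\end{theorem}

\begin{proof}
The two items are Proposition~\ref{prop:top}. For $p\neq\omega$, Lemmas~\ref{lem:graph} and~\ref{lem:smooth} give a $C^r$ defining map with $n(M,\Z)$ components, and Proposition~\ref{prop:glue} gives the decomposition. The case $p=\omega$ is proved in Appendix~\ref{app:analytic}.

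Conversely, let $f=|F|^2$ with $F\in C^1(M,\R^n)$. Then $F^{-1}(0)=\Z$. Comparing expansions at $z\in\Z$ gives $H_f(z)[\xi,\xi]=2|dF(z)\xi|^2$, so $\ker dF(z)=T_z\Z$. Thus $F$ is defining, and $n\geq n(M,\Z)$.
\end{proof}

\begin{example}[isolated zeros]
If $\Z$ is discrete and non-empty, a defining map needs at least $d$ components, and each point contributes $1$ to \eqref{eq:sigma}. The least number of squares is $d+1$ if $M$ is compact and $\Z$ has an odd number of points. Otherwise it is exactly $d$.
\end{example}

\begin{example}[spheres and tori]
If $M$ is $S^d$ or $\mathbb T^d$, then $w(TM)=1$, so $\bar w(\nu_N)=w(TN)$. Hence $d$ squares suffice if and only if the Euler characteristic $\chi(\Z)$ is even.
\end{example}

\begin{example}[projective space]
On $\R P^d$, the function $x_0^2/|x|^2$ is locally a single smooth square. It vanishes on $\R P^{d-1}$, and $\sigma=1$. Globally it therefore needs $d+1$ squares.
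\end{example}

We now add constraints. Conditions (a) and (b) below are the usual constraint qualification and strict complementarity. The local change of variables in the proof is the one used for isolated zeros in \cite{DP}.

\begin{theorem}\label{thm:constraints}
Let $2\leq p\leq\infty$ and $f,g_1,\dots,g_m\in C^p(M)$. Assume that $f\geq0$ on $K=\{g_1\geq0,\dots,g_m\geq0\}$, and that $\Z=K\cap f^{-1}(0)$ is not all of $M$. For each $z\in\Z$, put $I(z)=\{i:g_i(z)=0\}$ and assume that:
\begin{itemize}
\item[(a)] the differentials $dg_i(z)$, $i\in I(z)$, are linearly independent;
\item[(b)] $df(z)=\sum_{i\in I(z)}\mu_i\,dg_i(z)$ with all $\mu_i>0$;
\item[(c)] the restriction of $f$ to $\{g_i=0,\ i\in I(z)\}$, near $z$, satisfies the NHC at $z$.
\end{itemize}
Then $\Z$ is a closed $C^{p-1}$ sub-manifold, and
\[
f=\sum_{j=1}^{n(M,\Z)}f_j^2+\sum_{i=1}^mh_i^2g_i\quad\text{on }M,\qquad f_j,h_i\in C^{p-1}(M).
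\]
\end{theorem}

\begin{proof}
\step{Step 1: local multipliers.}
Let $z\in\Z$. By (a), there is a $C^p$ chart $(t,y)$ centered at $z$ with $t_i=g_i$ for $i\in I(z)$. Take its domain $U_z$ to be a box on which the other $g_i$ are positive. Taylor's formula gives
\[
f(t,y)=f(0,y)+\sum_{i\in I(z)}t_ia_i(t,y),\qquad a_i\in C^r,\quad a_i(0)=\mu_i>0,
\]
and $f(0,y)\geq0$. Shrink $U_z$ so that $a_i>|t_i|$. Then $\Z\cap U_z=\{t=0,\ f(0,y)=0\}$, and $I(\cdot)$ is constant on this set. Put $\lambda_i^z=a_i-t_i>0$ for $i\in I(z)$, and $\lambda_i^z=0$ otherwise. The function
\[
\ell_z:=f-\sum_i\lambda_i^zg_i=f(0,y)+|t|^2
\]
is $C^p$ and non-negative, and its set of zeros is $\Z\cap U_z$. By (c), it satisfies the NHC at each of them. In particular, $\Z$ is a $C^r$ sub-manifold.

If $z\notin\Z$, then $f(z)>0$ or some $g_i(z)<0$. So there are constants $\lambda_i^z\geq0$ such that $\ell_z:=f-\sum_i\lambda_i^zg_i$ is positive on a neighborhood $U_z$ of $z$ disjoint from $\Z$.

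\step{Step 2: gluing.}
Let $(\chi_z)$ be a $C^p$ partition of unity subordinate to $(U_z)$. Put $\lambda_i=\sum_z\chi_z\lambda_i^z$ and $\ell=f-\sum_i\lambda_ig_i=\sum_z\chi_z\ell_z$. Then $\ell$ is $C^p$, is non-negative, and vanishes exactly on $\Z$. At $z\in\Z$, its Hessian is a convex combination of positive semi-definite forms with kernel $T_z\Z$. So $\ell$ satisfies the global NHC.

Near $z\in\Z$, the function $\lambda_i$ is positive if $i\in I(z)$, and identically zero otherwise. Thus $\sqrt{\lambda_i}$ is continuous on $M$ and $C^r$ near $\Z$. Since $\ell>0$ off $\Z$, we can approximate $\sqrt{\lambda_i}$ by a function $h_i\in C^r(M)$ which equals it near $\Z$, so closely that $\sum_i|h_i^2-\lambda_i|\,|g_i|\leq\ell/2$ on $M$. The function $f-\sum_ih_i^2g_i$ is then $C^r$, equals $\ell$ near $\Z$, and is at least $\ell/2$. Lemma~\ref{lem:smooth} and Proposition~\ref{prop:glue} write it as a sum of $n(M,\Z)$ squares of $C^r$ functions.
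\end{proof}

\section{Proof of the local decomposition and of its sharpness}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:local}}\label{sec:prooflocal}

\step{Step 1: straightening the zeros.}
With the notation of Lemma~\ref{lem:graph}, put $g(x,y)=f(x+\varphi(y),y)$. This is the expression of $f$ in an adapted $C^r$ chart. The functions
\[
\partial_{x_j}g(x,y)=(\partial_{x_j}f)(x+\varphi(y),y)
\]
are compositions of $C^r$ maps, so they are $C^r$. They vanish on $\{x=0\}$. By Lemma~\ref{lem:R}(iii), on a product of small balls centered at $0$,
\[
\partial_{x_j}g=\sum_ix_ia_{ij},\qquad a_{ij}\in\cR,\qquad\big(a_{ij}(0)\big)=\nabla_{xx}^2f(0).
\]

\step{Step 2: integrating.}
Since $g(0,y)=0$,
\[
g(x,y)=\int_0^1\sum_jx_j(\partial_{x_j}g)(tx,y)\,dt=x^\top Q(x,y)\,x,
\qquad Q_{ij}(x,y)=\frac12\int_0^1t\,(a_{ij}+a_{ji})(tx,y)\,dt .
\]
We check that $Q_{ij}\in\cR$. This is clear for $r\in\{\infty,\omega\}$, so let $r$ be finite. Differentiation under the integral shows that $Q_{ij}$ is $C^{r-1}$. Put $\varepsilon(x,y)=|x|\max_{i,j,|\alpha|=r}|\partial^\alpha a_{ij}(x,y)|$. Extended by $0$ on $\{x=0\}$, this function is continuous. For $x\neq0$, $0<t\leq1$ and $|\alpha|=r$,
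\[
\big|\partial^\alpha_{(x,y)}[\,t\,a_{ij}(tx,y)]\big|\leq t\,|(\partial^\alpha a_{ij})(tx,y)|\leq\frac{\varepsilon(tx,y)}{|x|}.
\]
By dominated convergence, $Q_{ij}$ is $C^r$ on $\{x\neq0\}$. Moreover $|x|\,|\partial^\alpha Q_{ij}|\leq\int_0^1\varepsilon(tx,y)\,dt$, which tends to $0$ at every point of $\{x=0\}$.

\step{Step 3: conclusion.}
We have $Q(0)=\frac12\nabla^2_{xx}f(0)\succ0$, so $Q^{1/2}$ has entries in $\cR$ near $0$. By Lemma~\ref{lem:R}(ii), $\tilde x=Q^{1/2}x$ is $C^r$. Its derivative in $x$ at the origin is the invertible matrix $Q(0)^{1/2}$. Hence $(\tilde x,y)$ is an adapted $C^r$ chart near $z$, and $f=|\tilde x|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:proofsharp}

If $f$ satisfies the NHC at $z$, then so does each companion. Either Theorem~\ref{thm:local} applies to it, or $k=0$ and it vanishes near $z$. This proves one implication in (b). It remains to construct a companion without a decomposition in case (a), and in case (b) when the NHC fails at $z$. We treat both together, with $z=0$.

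\step{Step 1: segments on which $f$ is small.}
Choose points $\xi_l\notin\Z$ with $|\xi_1|$ small and $|\xi_{l+1}|\leq|\xi_l|/4$. In case (b), Lemma~\ref{lem:graph} allows us to choose them in $\Gamma$. Let $z_l$ be a point of $\Z$ nearest to $\xi_l$, and put
\[
\delta_l=|z_l-\xi_l|\leq|\xi_l|,\qquad\tau_l=\frac{z_l-\xi_l}{\delta_l},\qquad
\theta_l=\max_{[\xi_l,z_l]}|\tau_l^\top\nabla^2f\,\tau_l|^{1/2}.
\]
The closed balls of center $\xi_l$ and radius $\delta_l/2$ are pairwise disjoint and do not meet $\Z$. The sequence $(\theta_l)$ is bounded, and Taylor's formula at $z_l$ gives $f\leq\theta_l^2\delta_l^2$ on $[\xi_l,z_l]$.

In case (b), $\xi_l$ and $z_l$ both lie on the $C^1$ graph $\Gamma$ and tend to $0$. The distance from $\tau_l$ to $T_0\Gamma=\ker H_f(0)$ therefore tends to $0$, and so $\theta_l\to0$. (This reflects the equivalence between the NHC and quadratic growth proved in \cite{RB}.) Define
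\[
\varepsilon_l=\mu(\delta_l)^{1/2}\ \text{ in case (a)},\qquad
\varepsilon_l=\theta_l+\delta_l^{p/2-1}\ \text{ in case (b)}.
\]
In both cases $\varepsilon_l>0$ and $\varepsilon_l\to0$.

\step{Step 2: the companion.}
Let $S_l$ be the segment from $\xi_l$ to $\xi_l+\delta_l\tau_l/2$. The finite difference
\[
\Delta_lg=\sum_{i=0}^{2p-1}(-1)^i\binom{2p-1}{i}\,g\Big(\xi_l+\frac{i\delta_l}{4p}\tau_l\Big)
\]
uses only values on $S_l$, and vanishes on polynomials of degree at most $2p-2$. Let $\psi:\R^d\to[0,1]$ be smooth and supported in the ball of radius $1/(8p)$, with $\psi(0)=1$. Put $b_l=\varepsilon_l\delta_l^p\,\psi((\cdot-\xi_l)/\delta_l)$, so that $\Delta_lb_l=\varepsilon_l\delta_l^p$. Choose $s_l\in\{0,1\}$ with $|\Delta_l(f+s_lb_l)|\geq\varepsilon_l\delta_l^p/2$, and set $g=f+\sum_ls_lb_l$.

The $b_l$ have disjoint supports, each vanishes near $\Z$, and their $C^p$ norms are $O(\varepsilon_l)$. So the series converges in $C^p$, and $g$ is a companion of $f$. It satisfies
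\begin{equation}\label{eq:g}
|\Delta_lg|\geq\tfrac12\varepsilon_l\delta_l^p,\qquad
\sqrt g\leq C\big(\theta_l\delta_l+\delta_l^{p/2}\big)\ \text{ on }S_l .
\end{equation}
Here and below, $C$ denotes constants independent of $l$.

\step{Step 3: contradiction.}
Suppose that $g=|F|^2$ near $0$, with $F$ of class $C^{p-1}$. Let $\eta_l$ be the oscillation on $S_l$ of the derivative of order $p-1$ of $F$ in the direction $\tau_l$. Then $\eta_l\to0$. On $S_l$, write $F=P+\rho$, where $P$ is the Taylor polynomial of degree $p-1$ at $\xi_l$ and $|\rho|\leq\eta_l\delta_l^{p-1}$. We have $g=|P|^2+2F\cdot\rho-|\rho|^2$ and $\Delta_l|P|^2=0$. Since $|F|=\sqrt g$ and $p-1\geq p/2$, \eqref{eq:g} yields, for large $l$,
\[
\varepsilon_l\leq C\eta_l\big(\theta_l+\delta_l^{p/2-1}\big).
\]
In case (a), $\eta_l\leq C\mu(\delta_l)=C\varepsilon_l^2$ and the last factor is bounded, so $1\leq C\varepsilon_l$. In case (b), we get $1\leq C\eta_l$. Both are false for large $l$. \qed

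\section{Discussion and possible extensions}\label{sec:discussion}

Under the NHC, exactly one derivative is lost in general, and the number of squares is the number of equations of $\Z$. Three questions remain open in this work.

The first is quantitative. Proposition~\ref{prop:top} gives no control on the derivatives of a defining map, and it would be useful to know how the norms of the $f_i$ depend on the number of squares allowed.

The second concerns degenerate zeros. Theorem~\ref{thm:sharp}(b) identifies the condition for the loss of one derivative. It says nothing about larger losses or about $p=\infty$, where conditions weaker than the NHC may be enough.

The third is the problem, raised in \cite{MBR}, of functions with values in a cone such as that of positive semi-definite matrices. Gluing by convexity still makes sense there, so the main difficulty appears to be local.

\appendix

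\section{Multipliers and division}\label{app:R}

We prove Lemma~\ref{lem:R}. For $r\in\{\infty,\omega\}$, parts (i) and (ii) are immediate, and (iii) holds with $a_i=\int_0^1(\partial_{x_i}u)(tx,y)\,dt$. So let $r$ be finite. In an adapted chart we write $\xi=(x,y)$, so that $\dist(\xi,\Z)=|x|$. Estimates $o(|x|^s)$ are meant as $x\to0$, uniformly on compact sets.

\begin{lemma}\label{lem:removable}
Let $v$ be continuous on an open set $U$, and $C^m$ on $U\setminus\{x=0\}$. If its derivatives of order at most $m$ extend continuously to $U$, then $v\in C^m(U)$.
\end{lemma}

\begin{proof}
By induction, it suffices to treat $m=1$ on a ball. Let $G$ be the extension of $dv$. If $\xi\notin\{x=0\}$, a segment $[\xi,\xi']$ meets $\{x=0\}$ at most once, so $v(\xi')-v(\xi)=\int_0^1G(\xi+t(\xi'-\xi))[\xi'-\xi]\,dt$. By continuity this holds for all $\xi$. Hence $v$ is $C^1$, with $dv=G$.
\end{proof}

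\begin{proof}[Proof of Lemma~\ref{lem:R}]
(i) Clearly $C^r\subset\cR$. Let $\Phi$ be a $C^r$ change of coordinates and $a=(a_1,\dots,a_m)$. Off the zeros, expand a derivative of order $r$ of $\Psi\circ a\circ\Phi$ by the chain rule. The terms which involve only derivatives of $a$ of order less than $r$ are locally bounded. Each other term is one derivative of order $r$ of $a$, times a locally bounded factor. Locally, $\Phi$ changes the distance to the zeros by a bounded factor. This gives the required limit.

(ii) The product $au$ is $C^{r-1}$, and it is $C^r$ off $\Z$. For $|\alpha|=r$, Leibniz's rule writes $\partial^\alpha(au)$ as $u\,\partial^\alpha a$ plus terms which are continuous across $\Z$. Since $u=O(|x|)$, the first term tends to $0$ on $\Z$. We conclude by Lemma~\ref{lem:removable}.

(iii) After multiplying by a cut-off function, we may assume that $u\in C^r(\R^d)$. Then $u=\sum_ix_ib_i$, where $b_i=\int_0^1(\partial_{x_i}u)(tx,y)\,dt$ is $C^{r-1}$.

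\step{Step 1: smoothing the coefficients.}
Let $\rho$ be smooth and supported in the unit ball, with $\int\rho=1$ and $\int\zeta^\beta\rho(\zeta)\,d\zeta=0$ for $1\leq|\beta|\leq r-1$. Put $c_i=b_i$ on $\Z$, and for $x\neq0$,
\[
c_i(\xi)=\int b_i(\zeta)K(\xi,\zeta)\,d\zeta,\qquad K(\xi,\zeta)=|x|^{-d}\rho\Big(\frac{\zeta-\xi}{|x|}\Big).
\]
The kernel is smooth for $x\neq0$ and is supported in $|\zeta-\xi|\leq|x|$. It satisfies $|\partial_\xi^\alpha K|\leq C_\alpha|x|^{-d-|\alpha|}$, and it reproduces polynomials of degree at most $r-1$.

Fix $\xi_0=(x_0,y_0)\notin\Z$, and let $P$ be the Taylor polynomial of $b_i$ of degree $r-1$ at $\xi_0$. The derivatives of order $r-1$ of $b_i$ are uniformly continuous on compact sets, so $b_i-P=o(|x_0|^{r-1})$ on the ball $|\zeta-\xi_0|\leq|x_0|$. Therefore
\[
\partial^\alpha(c_i-P)(\xi_0)=\int(b_i-P)(\zeta)\,\partial_\xi^\alpha K(\xi_0,\zeta)\,d\zeta=o\big(|x_0|^{r-1-|\alpha|}\big).
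\]
For $|\alpha|\leq r-1$, this says that $\partial^\alpha(c_i-b_i)=o(|x|^{r-1-|\alpha|})$, so $c_i\in C^{r-1}$ by Lemma~\ref{lem:removable}. For $|\alpha|=r$, it says that $\partial^\alpha c_i=o(|x|^{-1})$. Thus $c_i\in\cR$.

\step{Step 2: absorbing the error.}
The function $h=u-\sum_ix_ic_i$ is $C^r$ by (ii). Also $h=\sum_ix_i(b_i-c_i)=o(|x|^r)$, so its derivatives up to order $r$ vanish on $\Z$. Taylor's formula then gives $\partial^\alpha h=o(|x|^{r-|\alpha|})$ for $|\alpha|\leq r$. By Leibniz's rule,
\[
\partial^\alpha\big(x_ih/|x|^2\big)=o\big(|x|^{r-1-|\alpha|}\big),\qquad|\alpha|\leq r .
\]
By Lemma~\ref{lem:removable}, the function $x_ih/|x|^2$, extended by $0$, lies in $\cR$. The functions $a_i=c_i+x_ih/|x|^2$ are thus in $\cR$, and $\sum_ix_ia_i=u$.
\end{proof}

\section{The real analytic case}\label{app:analytic}

We prove the existence part of Theorem~\ref{thm:main} for $p=\omega$. Here $\Z$ is a closed analytic sub-manifold. By Grauert's theorem \cite{grauert}, $M$ embeds as a closed analytic sub-manifold of a Euclidean space. We use the following consequences of Whitney's approximation theorem \cite{whitney} and of Cartan's Theorem B \cite{cartan}.
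\begin{itemize}
\item[(A1)] If $a$ and $\varepsilon>0$ are continuous on $M$, there is an analytic $\tilde a$ with $|\tilde a-a|<\varepsilon$.
\item[(A2)] An analytic function on $\Z$ extends analytically to $M$.
\item[(A3)] If an analytic function on $M$ lies locally in the ideal generated by finitely many analytic functions on $M$, then it does so globally.
\end{itemize}

\step{Step 1: an analytic defining map.}
Projecting the coordinate vector fields of the ambient space gives analytic vector fields $V_1,\dots,V_m$ which span $TM$. By the NHC, the analytic map $v=(V_1f,\dots,V_mf,f)$ is defining. Let $u_0$ be a $C^1$ defining map with $n=n(M,\Z)$ components.

There is a continuous matrix $G$ with $u_0=Gv$. Indeed, near a zero we have $v=Ax$ and $u_0=A_0x$ with $A,A_0$ continuous and injective, and we can take $A_0A^+$. Off $\Z$ we can take $u_0v^\top/|v|^2$. A partition of unity glues these choices. In the same way, $v=G'u_0$ with $G'$ continuous. By (A1), there is an analytic $\tilde G$ with $\|\tilde G-G\|\,\|G'\|\leq1/2$. By \eqref{eq:stable}, $u=\tilde Gv$ is an analytic defining map into $\R^n$.

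\step{Step 2: a symmetric solution.}
In an adapted analytic chart, $u=Ax$ and $x=A^+u$ with $A$ analytic. An analytic function which vanishes on $\Z$ together with its differential therefore lies locally in the ideal generated by the products $u_iu_j$. By (A3), it does so globally. In particular, $f=u^\top B_0u$ with $B_0$ analytic and symmetric. Off $\Z$, the form $B_0$ is positive on the line $\R u$. At $z\in\Z$, it is positive definite on $\im du(z)$, because $H_f(z)=2\,du(z)^\top B_0(z)\,du(z)$ and $\ker H_f(z)=\ker du(z)$.

\step{Step 3: making it positive definite.}
For $z\in\Z$, let $\Pi(z)$ be the orthogonal projection onto $(\im du(z))^\perp$. It is analytic on $\Z$, and we extend it to $M$ by (A2). The map $\Pi u$ vanishes on $\Z$ together with its differential. By Step~2, $\Pi u=Du$ for an analytic matrix $D$ which vanishes on $\Z$. Put
\[
S=(\Pi-D)^\top(\Pi-D)+|u|^2I-uu^\top .
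\]
Then $S$ is positive semi-definite and $Su=0$. Its kernel is $\R u$ off $\Z$, and $\im du(z)$ at $z\in\Z$. So at every point, $B_0$ is positive definite on $\ker S$.

By compactness of the unit sphere, at each point $B_0+\lambda S\succ0$ for some $\lambda$. This remains true at nearby points and for all larger $\lambda$. A partition of unity gives a continuous function $\lambda_0$ with $B_0+\lambda_0S\succ0$ on $M$, and (A1) gives an analytic function $\lambda\geq\lambda_0$. The map $F=(B_0+\lambda S)^{1/2}u$ is analytic, has $n$ components, and satisfies $|F|^2=f$. \qed

\end{document}
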